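# Sharp Efficiency Bounds for Component-wise Rank Tests with Highly Persistent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Werker and Zhou test for predictability with a local-to-unity predictor using the component-wise ranks of i.i.d. innovations. They conjecture that, with Gaussian reference densities, their test is never less powerful than its Gaussian quasi-likelihood counterpart. We disprove this conjecture and quantify the loss by comparing asymptotic power envelopes. Let $\rho\neq0$ be the innovation correlation and $\delta=\sqrt{1-\rho^2}$. If the local persistence parameter is only known to lie inside an interval, the best worst-case efficiency over all reference densities tends to exactly $4\delta^2/(1+\delta)^2$ as the interval shrinks. With unrestricted persistence and $\rho<0$, the same upper bound holds at small alternatives near the unit root, and it is sharp there when $\rho$ is close to $-1$. If persistence is known exactly, Gaussian references have worst-case efficiency of order $(\delta^2\log(1/\delta))^{2/3}$ as $\delta\to0$. The best possible order is then $\delta^{4/5}$, and logistic references attain it.

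## 1 Introduction

Many tests for the slope of a predictive regression with a nearly integrated regressor derive from a Gaussian likelihood; see Campbell and Yogo (2006), Jansson and Moreira (2006), and Elliott et al. (2015). Werker and Zhou (2022, henceforth WZ) showed that i.i.d. non-Gaussian innovations carry additional information. They extract it from the ranks of each innovation, scored by a marginal reference density.

WZ conjecture that this gain is free: with Gaussian references, their test should be at least as powerful as the Gaussian test under every innovation density. Their simulations support the conjecture, and so do two precedents, the theorem of Chernoff and Savage (1958) for location models and its analogue for unit root tests in Zhou et al. (2019).

The present paper shows that the conjecture is false, and that neither other reference densities nor another test statistic can rescue it. We bound the power of every test based on the limits of the predictor path and the two rank processes. Efficiency $e$ means that the rank tests achieve at local slope $b$ what Gaussian tests achieve at $\sqrt e\,b$. As in WZ, we treat known persistence first and unknown persistence second.

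For known persistence, we determine the order of the worst-case efficiency as $\delta=\sqrt{1-\rho^2}$ tends to zero. It is $(\delta^2\log(1/\delta))^{2/3}$ for Gaussian references. No choice of references, even one depending on $\rho$, improves on the order $\delta^{4/5}$, which logistic references (Wilcoxon scores) attain. The classical worst-case ordering of Wilcoxon and normal scores is thus reversed.

When the persistence parameter is a nuisance parameter, we obtain the constant
$$\lambda(\rho)^2,\qquad \lambda(\rho):=\frac{2\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}. \tag{1}$$
It is the exact maximin efficiency in the limit where the parameter ranges over a short interval. For the null hypothesis of WZ, which leaves persistence unrestricted, it is an upper bound at small alternatives near the unit root for every $\rho<0$. It is sharp there for $\rho$ close to $-1$. At the correlations $-0.5$ and $-0.9$ simulated by WZ, it equals $0.862$ and $0.369$. The least favorable densities are finite normal mixtures.

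Closest to our examples is the literature on multivariate location tests (Bickel, 1965; Bhattacharyya, 1967). Bhattacharyya and Johnson (1968) use a nearly degenerate gross-error distribution to make component-wise normal scores arbitrarily inefficient against Hotelling's test in some direction. One of our constructions also uses gross errors. Their result concerns a joint hypothesis on all coordinates. When one location is tested and the other is a free nuisance parameter, the Chernoff–Savage theorem continues to hold, so their example does not decide the conjecture.

For known persistence, our efficiency formula is that of rank analysis of covariance (Quade, 1967; Puri and Sen, 1969). Lou et al. (2026) bound the efficiency of a covariate-adjusted Wilcoxon test relative to the *unadjusted* $t$-test. Our benchmark adjusts as well, and we know of no earlier derivation of (1) or of the two rates above. The use of the boundary at the unit root goes back to Lewellen (2004).

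Section 2 sets up the model and the power envelopes. Sections 3 and 4 treat known and unknown persistence, and Section 5 concludes. Appendix A contains auxiliary results and Appendix B the proofs of the main results.

## 2 Model

For $t=1,\dots,T$, let
$$y_t=\mu+\beta x_{t-1}+\varepsilon^y_t,\qquad x_t=\gamma x_{t-1}+\varepsilon^x_t,\qquad x_0=0 .$$

**Assumption 1.** The pairs $(\varepsilon_t^y,\varepsilon_t^x)$ are i.i.d. with $E\varepsilon^x_t=0$ and a finite nonsingular covariance matrix. Their density $f$ is positive and absolutely continuous, with finite Fisher information for location.

Let $\mathfrak F_\rho$ be the set of such densities with correlation $\rho$. Throughout, $0<|\rho|<1$, $\delta=\sqrt{1-\rho^2}$, and $\alpha\in(0,1/2)$ is the significance level. We write $(Y,X)$ for the innovation pair standardized to mean zero and unit variances. Its marginal densities are $f_y,f_x$ and its marginal distribution functions are $F_y,F_x$. The standard normal density and distribution function are $\phi$ and $\Phi$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

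With $\beta=b\sigma_y/(T\sigma_x)$ and $\gamma=1+c/T$, the problem is to test
$$\mathrm H_0:\ b=0,\ c\in C\qquad\text{against}\qquad \mathrm H_1:\ b>0,\ c\in C,$$
where $C\subseteq(-\infty,0]$ is a point or an interval. The WZ test is designed for $C=(-\infty,0]$.

### 2.1 Rank processes

**Assumption 2.** The reference densities $g=(g_y,g_x)$ are positive and absolutely continuous, with finite Fisher informations $J_{g_i}$ and distribution functions $G_i$. The scores $a_i(u):=-J_{g_i}^{-1/2}(\dot g_i/g_i)(G_i^{-1}(u))$ satisfy $T^{-1}\sum_{t\le T}a_i(t/(T+1))^2\to1$.

Thus $\int_0^1a_i=0$ and $\int_0^1a_i^2=1$. Gaussian references give $a_i=\Phi^{-1}$, and logistic references give $a_i(u)=\sqrt3(2u-1)$. Put
$$A_y=a_y(F_y(Y)),\qquad A_x=a_x(F_x(X)),\qquad r=E[A_yX],$$
$$k_y=-E\big[A_y\,(\dot f_y/f_y)(Y)\big],\qquad k_x=-E\big[A_x\,(\dot f_x/f_x)(X)\big].$$

Let $R_{y,t}$ and $R_{x,t}$ be the ranks of $y_t$ and of $x_t-x_{t-1}$. The WZ statistics are built from $x_{\lfloor sT\rfloor}/(\sigma_x\sqrt T)$ and the two processes $T^{-1/2}\sum_{t\le sT}a_i(R_{i,t}/(T+1))$. By Proposition 3.2 and Corollary 3.3 of WZ, the limits of these processes are $W$ and the bridges $V_i(s)-sV_i(1)$, where
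$$dW=cW\,ds+dZ,\qquad dV_y=k_yb\,W\,ds+dZ_y,\qquad dV_x=k_xc\,W\,ds+dZ_x. \tag{2}$$
Here $(Z,Z_y,Z_x)$ is a Brownian motion with the covariance matrix of $(X,A_y,A_x)$. The drifts separate because the conditional mean of the joint location score given one component is the marginal score in that coordinate and zero in the other. The reference correlation of WZ only applies an invertible linear map to the two bridges, so we omit it.

### 2.2 Power envelopes

A *rank test* is any possibly randomized test based on $W$ and the bridges of $V_y$ and $V_x$. A *Gaussian test* is any test based on $W$ and the bridge of $V$, where $dV=bW\,ds+dZ_0$ and $Z_0$ is a standard Brownian motion with correlation $\rho$ with $Z$.

Let $\Pi_{g,f}(b,c;C)$ and $\Pi_{\rm G}(b,c;C)$ be the suprema of the power at $(b,c)$ over level-$\alpha$ tests in these two classes. A rank test may depend on $f$, and needs to have level $\alpha$ only under that $f$. Upper bounds on $\Pi_{g,f}$ therefore cover every weighting scheme, switching rule and consistent calibration of the WZ test that has the correct level.

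Both envelopes will be expressed through one canonical experiment. Let $\mathbb P_{\theta,c}$ be the law of $W$ and the bridge of $D$, where
$$dW=cW\,ds+dZ,\qquad dD=\theta W\,ds+dZ_\perp,$$
and $Z,Z_\perp$ are independent standard Brownian motions. Write $W^\mu=W-\int_0^1W\,ds$, $N=\int_0^1W^\mu\,dD$ and $S=\int_0^1(W^\mu)^2ds$. Then
$$\frac{d\mathbb P_{\theta,c}}{d\mathbb P_{0,c}}=\exp\big(\theta N-\tfrac12\theta^2S\big),\qquad N\mid W\sim\mathcal N(\theta S,S).$$
For $d\ge0$, let $\pi_c(d)$ be the power of the best level-$\alpha$ test of $\mathbb P_{\theta,c}$ against $\mathbb P_{\theta\pm d,c}$. It depends neither on $\theta$ nor on the sign. It is continuous in $(c,d)$ and strictly increasing in $d$ (Lemma A.1).

*Remark 2.1 (Gaussian tests).* Taking $D=(V-\rho W)/\delta$ identifies the Gaussian experiment with the canonical one at $\theta=(b-\rho c)/\delta$. In particular, $\Pi_{\rm G}(b,c;\{c\})=\pi_c(b/\delta)$.

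## 3 Efficiency when $\gamma$ is known

For known $c$, both $X$ and $A_x$ serve as control variates for $A_y$. Define
$$v=\min_{s_1,s_2}E(A_y-s_1X-s_2A_x)^2,\qquad e(g,f)=\frac{\delta^2k_y^2}{v}.$$
Since $f>0$, we have $v>0$.

**Proposition 3.1.** For $f\in\mathfrak F_\rho$, $b>0$ and $c\le0$,
$$\Pi_{g,f}(b,c;\{c\})=\pi_c\big(\sqrt{e(g,f)}\,b/\delta\big).$$

Hence $e(g,f)$ is the relative efficiency at every level, alternative and persistence.

**Theorem 3.1.** Let $e_g(\rho)=\inf_{f\in\mathfrak F_\rho}e(g,f)$ and $L=1+\log(1/\delta)$.

1. For all reference densities, $e_g(\rho)\lesssim\delta^{4/5}$.
2. For logistic reference densities, $e_g(\rho)\asymp\delta^{4/5}$.
3. For Gaussian reference densities, $e_g(\rho)\asymp(\delta^2L)^{2/3}$.

The upper bounds remain valid if $v$ is replaced by the smaller quantity $E\operatorname{Var}(A_y\mid X)$.

By the last statement, adding further functions of the predictor innovation as control variates cannot improve the rates. The examples concentrate a small probability of $Y$ on a very short interval, and let $X$ reveal $Y$ everywhere except inside that interval. The unexplained variation is then tiny in levels but much larger in ranks.

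## 4 Efficiency when $\gamma$ is a nuisance parameter

### 4.1 The exact bound

Any uncertainty about $c$, however small, changes the worst case. Write $\lambda=\lambda(\rho)$ as in (1), and $|C|$ for the length of $C$.

**Theorem 4.1.** Let $b>0$ and let $c$ be an interior point of the interval $C$.

1. For all reference densities $g$ there are finite mixtures of bivariate normals $f_n\in\mathfrak F_\rho$, not depending on $(b,c,C)$, such that
$$\limsup_{n\to\infty}\Pi_{g,f_n}(b,c;C)\le\pi_c(\lambda b/\delta).$$
The inequality is strict unless $g_y$ is Gaussian.
2. If $g_y$ is Gaussian, then for every $g_x$ and every $f\in\mathfrak F_\rho$,
$$\Pi_{g,f}(b,c;C)\ge\pi_c(\lambda b/\delta)-2|C|/\alpha .$$
3. The Gaussian envelope satisfies $\pi_c(b/\delta)-|C|/(\alpha\delta)\le\Pi_{\rm G}(b,c;C)\le\pi_c(b/\delta)$.

As $|C|\to0$, the maximin efficiency is therefore exactly $\lambda^2$, and only Gaussian $g_y$ attains it. It is below one for every $\rho\ne0$.

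| $\lvert\rho\rvert$ | 0.3 | 0.5 | 0.7 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| $\lambda$ | 0.976 | 0.928 | 0.833 | 0.607 | 0.476 | 0.247 |
| $\lambda^2$ | 0.953 | 0.862 | 0.694 | 0.369 | 0.226 | 0.061 |

The densities $f_n$ have two features. First, the innovations share a rare large jump. Ranks barely register it, so $X$ is a poor control variate for $A_y$. Second, the predictor innovation has a small, very sharp peak. This makes the drift of $V_x$ so sensitive to $c$ that a negligible change in $c$ offsets whatever $A_x$ would contribute as a control variate.

*Remark 4.1 (Correctly specified marginals).* Part 1, with a weak inequality, also holds when the references are the true marginals of $f_n$. This is shown at the end of its proof. The loss is therefore not caused by misspecified marginals.

### 4.2 Unrestricted persistence

Now let $C=(-\infty,0]$ and drop it from the notation. Part 1 of Theorem 4.1 still applies. For $\rho<0$, Gaussian tests lose nothing from not knowing $c$ at small alternatives at the unit root, and this gives the following result.

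**Theorem 4.2.** There are $d_0>0$ and $\rho_0\in(-1,0)$, depending only on $\alpha$, such that the following holds for $\rho<0$ and $0<b\le d_0\delta$.

1. $\lim_{c\uparrow0}\Pi_{\rm G}(b,c)=\Pi_{\rm G}(b,0)=\pi_0(b/\delta)$.
2. For all reference densities, $\limsup_{c\uparrow0}\inf_{f\in\mathfrak F_\rho}\Pi_{g,f}(b,c)\le\pi_0(\lambda b/\delta)$.
3. If $g_y$ is Gaussian and $\rho\le\rho_0$, the limit in Part 2 exists and equals $\pi_0(\lambda b/\delta)$. For Gaussian $g_y$ the same holds for every $\rho<0$ if the infimum is restricted to densities with $r\le0$.

The restriction $r\le0$ says that passing to normal scores of $Y$ does not reverse the sign of the correlation.

**Corollary 4.1.**

1. For every $\rho<0$, every $0<b\le d_0\delta$, and all $c<0$ close enough to zero,
$$\sup_g\ \inf_{f\in\mathfrak F_\rho}\Pi_{g,f}(b,c)<\Pi_{\rm G}(b,c).$$
2. Fix $b>-c>0$ and a weighting of the alternatives with mass $w>0$ at $(b,c)$. As $\rho\downarrow-1$, a level-$\alpha$ Gaussian test whose weighted average power is within $\epsilon$ of the maximum has power at least $1-\epsilon/w-o(1)$ at $(b,c)$.
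3. Fix $\rho$, $g$, $b>0$ and $c<0$. Under $f_n$, the power at $(b,c)$ of any rank test exceeds its actual size by at most $b+o(1)$ as $n\to\infty$.

The tests of Elliott et al. (2015) are constructed to come within a tolerance $\epsilon$ of the maximal weighted average power, for weights chosen by the user. Putting the weight on an alternative from Part 1 and taking $\epsilon$ small refutes the conjecture for every $\rho<0$. By Parts 2 and 3 with $b$ small, the Gaussian test can have power near one where no rank test has power appreciably above its size. Theorems 3.1 and 4.2(1) give a failure at the exact unit root as well, when $\rho$ is close to $-1$.

*Remark 4.2 (Comparison with unit root tests).* The hybrid statistics of Zhou et al. (2019) retain the Gaussian partial-sum process. Those of WZ retain it for $x_t$ but discard it for $y_t$. Restoring the partial sums of $y_t$ gives an envelope that is trivially at least $\Pi_{\rm G}$, but the tests then no longer depend on $y_t$ through its ranks alone.

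## 5 Conclusion

Component-wise ranks can gain power in predictive regressions, but the gain comes with a worst-case loss that grows with the innovation correlation. We have found its exact order for known persistence and its exact value when persistence is confined to a shrinking interval.

For unrestricted persistence, our comparisons concern $\rho<0$, and alternatives near the unit root or with $b>-c$. We do not claim a loss far from this region, nor do we evaluate the particular grid of weights simulated by WZ. It also remains open whether densities with $r>0$ push the worst case in Theorem 4.2 still lower when $\rho_0<\rho<0$.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Bhattacharyya, G. K. (1967). Asymptotic efficiency of multivariate normal score test. *Ann. Math. Statist.* 38.

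Bhattacharyya, G. K. and Johnson, R. A. (1968). Approach to degeneracy and the efficiency of some multivariate tests. *Ann. Math. Statist.* 39.

Bickel, P. J. (1965). On some asymptotically nonparametric competitors of Hotelling's $T^2$. *Ann. Math. Statist.* 36, 160–173.

Campbell, J. Y. and Yogo, M. (2006). Efficient tests of stock return predictability. *J. Financial Economics* 81, 27–60.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29, 972–994.

Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83, 771–811.

Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* 39, 2128–2130.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27, 324–335.

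Jansson, M. and Moreira, M. J. (2006). Optimal inference in regression models with nearly integrated regressors. *Econometrica* 74, 681–714.

Lewellen, J. (2004). Predicting returns with financial ratios. *J. Financial Economics* 74, 209–235.

Lou, Z., Shao, J., Ye, T., Wang, T., Yi, Y. and Du, Y. (2026). Covariate adjustment for Wilcoxon two sample statistic and test. arXiv:2602.16040.

Puri, M. L. and Sen, P. K. (1969). Analysis of covariance based on general rank scores. *Ann. Math. Statist.* 40, 610–618.

Quade, D. (1967). Rank analysis of covariance. *J. Amer. Statist. Assoc.* 62, 1187–1200.

Werker, B. J. M. and Zhou, B. (2022). Semiparametric testing with highly persistent predictors. *J. Econometrics* 227, 347–370. Numbering refers to arXiv:2009.08291.

Zhou, B., van den Akker, R. and Werker, B. J. M. (2019). Semiparametrically point-optimal hybrid rank tests for unit roots. *Ann. Statist.* 47, 2601–2638.

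## Appendix A. Auxiliaries

Below, $\zeta$ and $\zeta'$ are independent standard normal variables, and $E_c$ denotes expectation over $W$ with parameter $c$. We repeatedly *rescale* tests. A test of size at most $\alpha+\varepsilon$, multiplied by $\alpha/(\alpha+\varepsilon)$, has level $\alpha$ and loses at most $\varepsilon/\alpha$ in power.

**Lemma A.1.** For $c,c'\le0$, the rejection probabilities of a test under $\mathbb P_{\theta,c}$ and $\mathbb P_{\theta',c'}$ differ by at most $(|\theta-\theta'|+|c-c'|)/2$. The function $\pi_c(d)$ is jointly continuous, and strictly increasing in $d$.

*Proof.* The Kullback–Leibler divergence is $\frac12(\theta-\theta')^2E_cS+\frac12(c-c')^2E_c\int W^2$, and
$$E_cS\le E_c\int_0^1W^2ds\le\tfrac12\min\{1,1/|c|\}. \tag{A.1}$$
Pinsker's inequality gives the first claim, and rescaling gives continuity.

For $d'<d$, replace $D$ by $(d'/d)D$ plus an independent Brownian motion of variance $1-(d'/d)^2$. This maps $\mathbb P_{0,c}$ to itself and $\mathbb P_{d,c}$ to $\mathbb P_{d',c}$. The best test against $d'$ thereby becomes a test against $d$ that randomizes with probability one. By the uniqueness part of the Neyman–Pearson lemma, it is not optimal. ∎

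**Lemma A.2.** Let $Q=F_y^{-1}$ and $h=f_y\circ Q$. For Gaussian or logistic $g_y$, we have $k_y=\int_0^1a_y'h$. For Gaussian $g_y$,
$$k_y\ge1,\qquad \tfrac12(1+\delta)k_y\ge\sqrt{1-r^2},\qquad 2r/k_y\le1+\rho .$$

*Proof.* The function $h$ vanishes at $0$ and $1$, and $h'=(\dot f_y/f_y)\circ Q$ is square integrable. Hence $h(u)=O(\sqrt{u(1-u)})$, and integration by parts gives $k_y=-\int a_yh'=\int a_y'h$.

Let $g_y$ be Gaussian and put $m=E[A_yY]$. Since $Q'=1/h$ and $Q$ is square integrable, a second integration by parts gives $m=\int(\phi\circ\Phi^{-1})/h$, while $k_y=\int h/(\phi\circ\Phi^{-1})$. By Cauchy–Schwarz, $k_y\ge1/m\ge1$. This step is due to Gastwirth and Wolff (1968).

The variable $\tilde A=(A_y-rX)/\sqrt{1-r^2}$ has unit variance and is orthogonal to $X$. Thus $E[Y\tilde A]=E[(Y-\rho X)\tilde A]\le\delta$, and
$$4m\sqrt{1-r^2}\le\big(m+\sqrt{1-r^2}\big)^2=\big(E[A_y(Y+\tilde A)]\big)^2\le2+2\delta .$$
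Likewise, $4mr\le(E[A_y(Y+X)])^2\le2+2\rho$. Both remaining claims follow from $1/k_y\le m$, the last being trivial when $r\le0$. ∎

**Lemma A.3.** Let $I\subset(0,1)$ be an interval of length $p\le1/4$ with $v_I:=\min_t\int_I(a_y-t)^2>0$. There is $f\in\mathfrak F_\rho$ such that
$$\frac{\delta^2k_y^2}{E\operatorname{Var}(A_y\mid X)}\lesssim\frac{\delta^2}{v_I}+p^2 .$$

*Proof.* We construct $(Y,X)$ before standardization. Write $I=(u_0,u_0+p)$, $\tilde u=(u-u_0)/p$ and $w=\delta/\sqrt{27p}$. Set
$$h(u)=u(1-u)+\frac pw\,\tilde u(1-\tilde u)\,1_I(u),$$
and let $Y=Q(U)$, with $U$ uniform and $Q'=1/h$. Then $Y$ has a positive density on $\mathbb R$ and the bounded score $-h'(U)$.

Comparing $Q'$ with the derivative of the logistic quantile function gives $\operatorname{Var}Y\le\pi^2/3$ and $\operatorname{Var}(Y\mid U\in I)\le w^2\pi^2/3$. Since $Q'\ge4$ outside $I$, we have $|Q(u)-Q(u')|\ge1$ whenever $|u-u'|\ge1/2$. Hence $\operatorname{Var}Y\ge1/8$. As $1-2\tilde u$ integrates to zero over $I$, Cauchy–Schwarz gives
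$$k_y^2=\operatorname{Var}Y\,\Big(\int a_yh'\Big)^2\lesssim1+\frac{pv_I}{w^2}=1+\frac{27p^2v_I}{\delta^2}. \tag{A.2}$$

Let $\Gamma(y)=E[Y\mid U\in I]$ for $y\in Q(I)$, and $\Gamma(y)=y$ otherwise. Then
$$1-\operatorname{Corr}(Y,\Gamma(Y))^2=\frac{p\operatorname{Var}(Y\mid U\in I)}{\operatorname{Var}Y}\le\frac{8\pi^2}{81}\delta^2<\delta^2 .$$
With $\zeta,\zeta'$ independent of $Y$, put $X=\operatorname{sgn}(\rho)\{\Gamma(Y+\sigma\zeta)+\sigma'\zeta'\}$. As $\sigma\to0$, $\Gamma(Y+\sigma\zeta)\to\Gamma(Y)$ in $L^2$. So for each small $\sigma>0$ there is $\sigma'>0$ making the correlation exactly $\rho$.

The joint density is positive and absolutely continuous. Its location scores are, up to sign, the conditional means of $h'(U)+\zeta/\sigma$ and $\zeta'/\sigma'$ given $(Y,X)$. After centering it therefore belongs to $\mathfrak F_\rho$.

On the event $\{Y+\sigma\zeta\in Q(I)\}$, the variable $X$ is a function of $\zeta'$ alone. Hence
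$$E\operatorname{Var}(A_y\mid X)\ge\min_tE\big[(A_y-t)^2;\ Y+\sigma\zeta\in Q(I)\big].$$
The right side tends to $v_I$ as $\sigma\to0$. Take $\sigma$ so that it is at least $v_I/2$, and apply (A.2). ∎

The next proof uses the following form of Anderson's (1955) inequality. If $\Xi$ is a centered Gaussian element and $\mathcal C$ is closed, convex and symmetric, then $P(\Xi+tx\in\mathcal C)$ is nonincreasing in $|t|$ for each fixed $x$. Consequently, $P(\Xi\in\mathcal C)$ does not increase when the covariance operator increases.

**Lemma A.4.** There are $d_0>0$ and $\tau_0\in(0,1)$, depending only on $\alpha$, with the following property. For $0<d\le d_0$, the best level-$\alpha$ test of $\mathbb P_{0,0}$ against $\mathbb P_{d,0}$ rejects with probability at most $\alpha$ under every $\mathbb P_{\theta,c}$ with $c\le0$ and $\theta\le\tau_0|c|$.

*Proof.* The test rejects when $N-dS/2>q_d$. As $d\to0$, $q_d$ tends to the $(1-\alpha)$-quantile $q_0$ of $N$ under $\mathbb P_{0,0}$, and $q_0>0$ because $\alpha<1/2$. Given $W$, the rejection probability is
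$$\psi_{d,\theta}(S)=1-\Phi\big(q_d/\sqrt S+(d/2-\theta)\sqrt S\big).$$
Write $\bar c=\min\{|c|,1\}$.

*Step 1: $E_c\psi_{0,0}\le\alpha-\kappa\bar c$ for some $\kappa>0$.* Let $\mathsf K$ be the operator $x\mapsto\int_0^\cdot x$ on $L^2[0,1]$. Then $\mathsf P=\mathsf K+\mathsf K^*$ is the projection onto constants. We have $W=(\mathrm{Id}+|c|\mathsf K)^{-1}Z$, and $Z$ has covariance $\mathsf K\mathsf K^*$. So the covariance of $W$ is
$$\mathsf K\big(\mathrm{Id}+|c|\mathsf P+c^2\mathsf K^*\mathsf K\big)^{-1}\mathsf K^*\ \le\ \mathsf K\big(\mathrm{Id}+|c|\mathsf P\big)^{-1}\mathsf K^* .$$
The right side is the covariance of $B(s)+s\zeta/\sqrt{1+|c|}$, where $B$ is a Brownian bridge independent of $\zeta$.

Let $\Psi(z)$ be the mean of $\psi_{0,0}(S)$ when $W(s)=B(s)+sz$. The sets $\{S\le t\}$ are closed, convex and symmetric, and $\psi_{0,0}$ is increasing. By Anderson's inequality, $E_c\psi_{0,0}\le E\Psi(\zeta/\sqrt{1+|c|})$, and $\Psi$ is a nondecreasing function of $|z|$. It is not constant, since $\Psi<1/2=\Psi(\infty)$.

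Hence $t\mapsto E\Psi(t\zeta)$ is nondecreasing on $(0,\infty)$. At $t=1$ it equals $\alpha$ and has derivative $\operatorname{Cov}(\Psi(\zeta),\zeta^2)>0$. The claim follows from $1-(1+|c|)^{-1/2}\ge\bar c/4$.

*Step 2: $E_c\psi_{d,0}\le\alpha-\kappa\bar c/2$ for all $c\le0$ when $d$ is small.* For $|c|\le1$, the likelihood ratio
$$\Lambda_c=\exp\Big(-\tfrac12|c|\big(W(1)^2-1\big)-\tfrac12c^2\int_0^1W^2ds\Big)$$
is at most $\exp(1/2)$. Thus $|\Lambda_c-1|\le\exp(1/2)|\log\Lambda_c|$ and $E_0(\Lambda_c-1)^2\lesssim c^2$. Since $E_0\psi_{d,0}=E_0\psi_{0,0}=\alpha$,
$$E_c(\psi_{d,0}-\psi_{0,0})=E_0\big[(\Lambda_c-1)(\psi_{d,0}-\psi_{0,0})\big]\lesssim|c|\,\big\{E_0(\psi_{d,0}-\psi_{0,0})^2\big\}^{1/2}.$$
The last factor tends to zero with $d$. For $|c|>1$, use $\psi_{d,0}(S)\le1-\Phi(q_d/\sqrt S)$. This bound converges to $\psi_{0,0}(S)$ uniformly in $S$.

*Step 3.* The rejection probability increases with $\theta$, so let $\theta=\tau_0|c|$. If $\theta S\le q_d/2$, the mean value theorem gives
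$$\psi_{d,\theta}(S)-\psi_{d,0}(S)\le\theta\sqrt S\,\phi\big(q_d/(2\sqrt S)\big)\le2\theta S/q_d .$$
Otherwise the final bound exceeds one and holds trivially. By (A.1), its mean is at most $\tau_0\bar c/q_d$. Choose $d_0$ so that Step 2 holds and $q_d\ge q_0/2$ for $d\le d_0$. Then $\tau_0=\min\{\kappa q_0/4,1/2\}$ suffices. ∎

## Appendix B. Proofs

**Proof of Proposition 3.1.** When $c$ is known, $Z$ and the bridge of $Z_x$ are observed, and their law does not involve $b$. Let $s_1,s_2$ attain $v$, and put $D=(V_y-s_1Z-s_2Z_x)/\sqrt v$. The bridge of $D$ is observed, its drift coefficient is $k_yb/\sqrt v$, and its noise is independent of $(Z,Z_x)$. The likelihood ratio is therefore that of the canonical experiment. ∎

**Proof of Theorem 3.1.**

*Upper bound for arbitrary references.* Split $(0,1)$ into $n=\lceil8\delta^{-2/5}\rceil$ equal cells, and let $m_j$ be the mean of $a_y$ on cell $j$. Let $v^*$ be the largest $v_I$ over unions $I$ of two adjacent cells. For such a union, $v_I$ is the sum of the two within-cell terms and $(m_{j+1}-m_j)^2/(2n)$. Since $\sum_jm_j=0$, it follows that $\max_j|m_j|\le n\sqrt{2nv^*}$. Therefore
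$$1=\int a_y^2\le nv^*+2n^3v^*\le3n^3v^* .$$
Lemma A.3 with $p=2/n$ gives $e_g(\rho)\lesssim\delta^2n^3+n^{-2}\lesssim\delta^{4/5}$.

*Upper bound for Gaussian references.* Take $I=(p,2p)$ with $p=(\delta^2L)^{1/3}/8\le1/8$. The standard bound $\phi(\Phi^{-1}(u))\le u\sqrt{2\log(1/u)}$ shows that $a_y'\gtrsim1/(p\sqrt L)$ on $I$. Hence $v_I\gtrsim p/L$, and Lemma A.3 gives
$$e_g(\rho)\lesssim\delta^2L/p+p^2\lesssim(\delta^2L)^{2/3}.$$

*Preliminaries for the lower bounds.* Let $a=a_y=a_x$ be the logistic or Gaussian score, and write $k=k_y$. Since $a(1-u)=-a(u)$, we may assume $\rho>0$. Put $U=F_y(Y)$, $U'=F_x(X)$ and $\Delta=|Q(U)-Q(U')|$, with $Q$ and $h$ as in Lemma A.2. Then $v\le E(a(U)-a(U'))^2$.

The pair $(Q(U'),\rho X)$ is the comonotone coupling of the laws of $Y$ and $\rho X$. So $\|Q(U')-\rho X\|_2\le\|Y-\rho X\|_2=\delta$, and hence $\|\Delta\|_2\le2\delta$.

By Lemma A.2, the measure $\nu(du)=a'(u)h(u)\,du$ has total mass $k$. Since $Q'=1/h$, Cauchy–Schwarz gives, for $u<u'$,
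$$\Big(\int_u^{u'}\sqrt{a'}\Big)^2\le\nu([u,u'])\,\big(Q(u')-Q(u)\big). \tag{B.1}$$

*Lower bound for logistic references.* Let $M(u)$ be the supremum of $\nu(I)/|I|$ over intervals containing $u$. The Hardy–Littlewood maximal inequality gives $P(M(U)>t)\le2k/t$. As $a'>1$, (B.1) implies both $|U-U'|\le M(U)\Delta$ and $(U-U')^2\le k\Delta$. Using the first bound on $\{M(U)\le t\}$ and the second elsewhere,
$$E(U-U')^2\le4t^2\delta^2+2k\delta\sqrt{2k/t}.$$
The choice $t=k(k\delta)^{-2/5}$ gives $v\lesssim(k\delta)^{6/5}$, so $e(g,f)\gtrsim(k\delta)^{4/5}$. Finally, $k^2=12(\int f_y^2)^2\ge108/125$ for every unit-variance density (Hodges and Lehmann, 1956).

*Lower bound for Gaussian references.* Put $\varepsilon=k\delta$, so that $\varepsilon\ge\delta$ and $e(g,f)=\varepsilon^2/v$. If $\varepsilon>\phi(1)^{3/2}$, the claim follows from $v\le1$. Otherwise choose $t\ge1$ with $\phi(t)^{3/2}t^{-5/2}=\varepsilon$. Then $t^2\asymp1+\log(1/\varepsilon)$.

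Let $z=\Phi^{-1}(U)$ and $z'=\Phi^{-1}(U')$, and let $\bar z,\bar z'$ be their projections onto $[-t,t]$. Since $\sqrt{a'}\,du=\sqrt\phi\,dz$, (B.1) gives
$$(\bar z-\bar z')^2\le k\Delta\max\{1/\phi(\bar z),1/\phi(\bar z')\}.$$
Direct integration gives $E\phi(\bar z)^{-2}\lesssim1/(t\phi(t))$ and $E(z-\bar z)^2\le4\phi(t)/t^3$, and the same holds for $z'$. By Cauchy–Schwarz,
$$v\le E(z-z')^2\lesssim\frac{\varepsilon}{\sqrt{t\phi(t)}}+\frac{\phi(t)}{t^3}=2\varepsilon^{2/3}t^{-4/3}.$$
Thus $e(g,f)\gtrsim\{\varepsilon^2(1+\log(1/\varepsilon))\}^{2/3}$. This expression is increasing on $(0,1]$, so it is at least $(\delta^2L)^{2/3}$. ∎

**Proof of Theorem 4.1.**

*Part 1.* We use the following fact. If uniform variables $U_n$ converge in probability to $U$, and $a\in L^2(0,1)$, then
$$a(U_n)\to a(U)\quad\text{in }L^2. \tag{B.2}$$
This is clear for bounded continuous $a$. It extends by approximation because all the variables are uniform.

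*Step 1: the location of the peak.* For small $p$, put $\kappa(u,p)=\int_0^1a_x(u+pt)\Phi^{-1}(t)\,dt$. Since $a_x$ is not constant, there is a smooth $\chi$ with compact support in $(0,1)$ such that $\int a_x\chi'\neq0$. A change of variables and a Taylor expansion of $\chi$ give
$$\int\chi(u)\kappa(u,p)\,du=-p\int_0^1t\,\Phi^{-1}(t)\,dt\int a_x\chi'+O(p^2).$$
Hence, for all large $n$, there is $u_n$ in the support of $\chi$ with $\kappa(u_n,1/n)\ne0$.

*Step 2: the predictor innovation.* Define $\vartheta\in(0,\pi/4)$ by $\sin2\vartheta=|\rho|$, so that $\cos^2\vartheta=(1+\delta)/2$. Let $\xi_n$ equal $\pm n$ with probability $1/(2n^2)$ each, and zero otherwise. Let $\iota_n$ be Bernoulli with mean $1/n$. Take $\zeta,\zeta',\xi_n,\iota_n$ independent, and set
$$X_n^\circ=\operatorname{sgn}(\rho)(\zeta\sin\vartheta+\xi_n\cos\vartheta)+\zeta'/n,\qquad X_n=(1-\iota_n)X_n^\circ+\iota_n(z_n+\sigma\zeta').$$
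Here $z_n$ solves $(1-1/n)P(X_n^\circ\le z_n)=u_n$. The $z_n$ are bounded, because $X^\circ_n\Rightarrow\mathcal N(0,\sin^2\vartheta)$ and the $u_n$ stay in a compact subset of $(0,1)$.

The location score of $X_n$ is the conditional mean of $(1-\iota_n)n\zeta'+\iota_n\zeta'/\sigma$ given $X_n$. Before standardization, therefore,
$$k_x=nE[A_x(1-\iota_n)\zeta']+\sigma^{-1}E[A_x\iota_n\zeta'] .$$
Fix $n$ and let $\sigma\to0$. The first term is at most $n$ in absolute value. The variable $F_x(X_n)$ converges almost surely, with limit $u_n+\Phi(\zeta')/n$ on $\{\iota_n=1\}$. By (B.2), $E[A_x\iota_n\zeta']\to\kappa(u_n,1/n)/n\ne0$. We can thus choose $\sigma=\sigma_n\le1$ with $|k_x|\ge n$.

With this choice,
$$X_n-\operatorname{sgn}(\rho)(\zeta\sin\vartheta+\xi_n\cos\vartheta)\to0\quad\text{in }L^2. \tag{B.3}$$
In particular, standardizing $X_n$ affects none of the limits below, and $|k_x|\to\infty$.

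*Step 3: the response innovation.* By (B.3), the correlation of $\zeta\cos\vartheta'+\xi_n\sin\vartheta'$ with $X_n$ converges to $\operatorname{sgn}(\rho)\sin(\vartheta+\vartheta')$. This limit equals $\rho$ at $\vartheta'=\vartheta$ and is strictly monotone nearby. By the intermediate value theorem there are $\vartheta_n\to\vartheta$ such that, for large $n$,
$$Y_n=\zeta\cos\vartheta_n+\xi_n\sin\vartheta_n$$
has correlation exactly $\rho$ with $X_n$. Given $(\xi_n,\iota_n)$, the pair $(Y_n,X_n)$ is nondegenerate normal. Its standardized density $f_n$ is therefore a finite normal mixture in $\mathfrak F_\rho$.

Since $F_y(Y_n)\to\Phi(\zeta)$ in probability, (B.2) gives $A_y\to a_y(\Phi(\zeta))$ in $L^2$. As $\xi_n$ has mean zero and unit variance and is independent of $\zeta$, this implies $E[A_y\xi_n]\to0$. The score of $Y_n$ is $E[\zeta\mid Y_n]/\cos\vartheta_n$. With $m_g=E[\zeta a_y(\Phi(\zeta))]\in[-1,1]$, we obtain
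$$k_y\to m_g/\cos\vartheta,\qquad r\to\operatorname{sgn}(\rho)\,m_g\sin\vartheta .$$
Consequently,
$$\frac{k_y^2}{1-r^2}\to\frac{m_g^2}{\cos^2\vartheta\,(1-m_g^2\sin^2\vartheta)}\le\frac1{\cos^4\vartheta}=\frac{\lambda^2}{\delta^2}. \tag{B.4}$$
Equality requires $a_y=\pm\Phi^{-1}$. Then $g_y\circ G_y^{-1}$ is proportional to $\phi\circ\Phi^{-1}$, so $g_y$ is Gaussian.

*Step 4: a nearby null value.* In (2), put
$$D=\frac{V_y-rW}{\sqrt{1-r^2}},\qquad H=V_x-r_xW-\eta D,$$
where $r_x=E[A_xX]$ and $\eta=E[A_x(A_y-rX)]/\sqrt{1-r^2}$ both lie in $[-1,1]$. The noises of $W$, $D$ and $H$ are independent, the last possibly degenerate. The drift coefficients of $D$ and $H$ are
$$\theta(b,c)=\frac{k_yb-rc}{\sqrt{1-r^2}},\qquad\omega(b,c)=(k_x-r_x)c-\eta\,\theta(b,c).$$
The equation $\omega(0,c_n)=\omega(b,c)$ is solved by
$$c_n=c-\frac{\eta k_yb}{(k_x-r_x)\sqrt{1-r^2}+\eta r}.$$
By Steps 2 and 3, $c_n\to c$. Hence $c_n\in C$ for large $n$.

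Given $W$ and the bridge of $D$, the bridge of $H$ has the same conditional law under $(b,c)$ and $(0,c_n)$. Averaging over this law turns any rank test into a test in the canonical experiment with the same rejection probabilities at these two points.

If the rank test has level $\alpha$, Lemma A.1 shows that the new test rejects with probability at most $\alpha+o(1)$ under $\mathbb P_{\theta(0,c),c}$, uniformly over tests. By rescaling,
$$\Pi_{g,f_n}(b,c;C)\le\pi_c\big(|k_y|b/\sqrt{1-r^2}\big)+o(1).$$
Part 1 now follows from (B.4) and Lemma A.1.

For Remark 4.1, take the $f_n$ built for Gaussian $g_x$ and use their marginals as references. Then $k_x$ is the square root of the Fisher information of $X_n$, which diverges by Step 2 and Cauchy–Schwarz. Moreover, $A_y$ is the normalized version of $E[\zeta\mid Y_n]$. This conditional mean tends to $\zeta$ in $L^2$, because $\Phi^{-1}(F_y(Y_n))$ does. Steps 3 and 4 therefore apply with $m_g=1$.

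*Part 2.* Let $\sigma_*=(1+\delta)k_y/2$. By Lemma A.2, $\sigma_*\ge\max\{1/2,\sqrt{1-r^2}\}$. Add to $V_y-rW$ an independent Brownian motion of variance $\sigma_*^2-(1-r^2)$, and divide by $\sigma_*$. This produces the canonical experiment with
$$\theta=\lambda b/\delta-(r/\sigma_*)c,\qquad|r/\sigma_*|\le2. \tag{B.5}$$
The best test for known $c$ has power $\pi_c(\lambda b/\delta)$. By Lemma A.1, its size over $C$ is at most $\alpha+3|C|/2$. Rescaling proves the claim.

*Part 3.* The upper bound follows from Remark 2.1. By Lemma A.1, the best Gaussian test for known $c$ has size at most $\alpha+(1+|\rho|/\delta)|C|/2\le\alpha+|C|/\delta$ over $C$. Rescaling gives the lower bound. ∎

**Proof of Theorem 4.2.** Take $d_0$ and $\tau_0$ from Lemma A.4, and put $\rho_0=\tau_0-1$.

Under the null, the Gaussian experiment has $\theta=-\rho c/\delta\le0$. The test of Lemma A.4 with $d=b/\delta$ thus has level $\alpha$. Its power equals $\pi_0(b/\delta)$ at $(b,0)$ and is continuous in $c$. Together with $\Pi_{\rm G}(b,c)\le\pi_c(b/\delta)$, this proves Part 1. Part 2 follows from Theorem 4.1(1) and the continuity of $\pi_c$ in $c$.

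For Part 3, use the experiment (B.5), whose null values are $\theta=(r/\sigma_*)|c|$. If $r\le0$, then $\theta\le0$. If $\rho\le\rho_0$, Lemma A.2 gives $r/\sigma_*\le1+\rho\le\tau_0$. In either case the test of Lemma A.4 with $d=\lambda b/\delta$ has level $\alpha$. By Lemma A.1, its power at $(b,c)$ is at least $\pi_0(\lambda b/\delta)-3|c|/2$, uniformly in $f$.

The matching upper bound also holds in the restricted class, because $r\to-\sin\vartheta<0$ along $f_n$. ∎

**Proof of Corollary 4.1.** The left side in Part 1 is at most $\pi_c(\lambda b/\delta)$, which tends to $\pi_0(\lambda b/\delta)$ as $c\uparrow0$. The right side tends to the strictly larger value $\pi_0(b/\delta)$.

For Part 2, fix $t\in(0,1)$ and consider the test $\varphi_t=1\{N/\sqrt S>\Phi^{-1}(1-t\alpha)\}$, a limit version of Lewellen's (2004) test. It has level $t\alpha$, since $\theta\le0$ under the null. At $(b,c)$ we have $\theta\ge(b+c)/\delta\to\infty$, so its power tends to one.

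If $\varphi$ is the given Gaussian test, then $\max\{(1-t)\varphi,\varphi_t\}$ has level $\alpha$. Its weighted average power exceeds that of $\varphi$ by at least $w(E_{b,c}\varphi_t-E_{b,c}\varphi)-t$. This quantity is therefore at most $\epsilon$. Let $\rho\downarrow-1$ and then $t\downarrow0$.

For Part 3, use Step 4 in the proof of Theorem 4.1 together with Lemma A.1 and (B.4). The rejection probabilities of any rank test at $(b,c)$ and $(0,c_n)$ differ by at most $\lambda b/(2\delta)+o(1)\le b+o(1)$. ∎
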